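# The Source Condition for Shallow Neural Operators: Exact Limits on a Transport Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for random features, and for neural operators in the kernel regime, rest on a source condition and a bound on the effective dimension. We determine when these hypotheses can hold for the solution operator of a linear transport equation driven by Gaussian forcing of regularity $s$. Some shallow feature law satisfies a source condition if and only if the transported profile is Gevrey of order $2s+1$. For analytic profiles we find the exact set of attainable source and capacity exponents. With bounded features, the well-specified case never occurs. For every non-constant profile we also prove two-sided bounds on the error of the best shallow neural operator, with arbitrary weights and activations. They show that leaving the kernel regime does not enlarge the set of profiles with algebraic rates. For a square wave, the best error of spectral random feature methods with polynomial resources has exact order $(\log n)^{-s-1/2}$.

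## 1 Introduction

Neural operators (NOs) are used to learn solution operators of partial differential equations. Nguyen and Mücke (2026) analyze shallow NOs through random features for operator-valued kernels. They prove that spectral regularization reaches the error $n^{-r/(2r+b)}$ with polynomially many features, whatever the dimension of the input space. Here $r$ is the exponent of a source condition, and $b$ bounds the growth of the effective dimension. Related guarantees are due to Rudi and Rosasco (2017), Lanthaler and Nelsen (2023), and Wang (2026).

These exponents describe a target relative to a kernel, and the kernel depends on the activation, the integral layer and the initialization. For a given PDE this raises two questions. Which pairs $(r,b)$ can be reached by some choice of these ingredients? If no pair can, could a weaker hypothesis or a different training method still give algebraic rates?

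Existing results approach these questions from two sides. Sufficient conditions for fast rates are known for elliptic and analytic problems (Cao et al., 2026; Alberti et al., 2026). Lower bounds are known for the worst member of a class of smooth operators (Lanthaler and Stuart, 2023; Liu, 2026) or governing laws (Schaeffer, 2026). They do not identify the individual operators to which the kernel theory applies.

**Contribution.** We answer both questions for a passive scalar in a random shear flow. The answer is governed by one number $\alpha=2s+1$ and is summarized in Table 1. The lower bounds allow any linear integral layer, any feature dimension, any activation and weights of any size. The upper bounds use explicit laws of sparse cosine features that do not depend on the profile.

*Table 1. Results for non-constant profiles. The last column refers to the best shallow kernel, with polynomial width or polynomially many iterations.*

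| Profile | Attainable $(r,b)$ | Best error at width $M$ | Error from $n$ samples |
|---|---|---|---|
| Square wave | none | $\Theta((\log M)^{-\alpha/2})$ | $\Theta((\log n)^{-\alpha/2})$ |
| Not Gevrey-$\alpha$, possibly $C^\infty$ | none | not algebraic | not algebraic |
| Gevrey-$\alpha$ | some | algebraic | algebraic |
| Analytic | exactly $r<\min\{\frac12,(\alpha-\frac12)b\}$ | $M^{-(\alpha-1/2)+o(1)}$ | $O(n^{-\frac{2\alpha-1}{4\alpha}+\varepsilon})$ |

Section 2 describes the equation and the models. Section 3 states and discusses the results, and Section 4 concludes. Appendix A derives the solution formula and treats bounded inputs. Appendix B contains the main proofs.

**Notation.** The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the uniform probability measure, and $\hat g_k$ denotes a Fourier coefficient. Hilbert spaces are complexified when convenient. For a positive operator $B$, we write $\|B^{-r}f\|$ for the least norm of a solution $H$ of $B^rH=f$, and set it to $\infty$ if there is none. Positive constants $c,C$ may change between lines. They never depend on $k,k_0,M,n,\lambda$ or $\delta$.

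## 2 Mathematical Framework

Let $\mathcal U$ be the Banach space of continuous functions $u=(u_1,u_2):\mathbb T\to\mathbb R^2$ with mean zero, and let $\mathcal V=L^2(\mathbb T)$. Errors are measured in $L^2:=L^2(\mathcal U,\rho_{\mathcal U};\mathcal V)=L^2(\mathcal U\times\mathbb T)$.

### 2.1 Motivation: Transport by a Random Shear Flow

Fix a real profile $g\in L^2(\mathbb T)$ and consider
$$
\partial_t\theta+u_1(t)\,\partial_y\theta+u_2(t)\,y\,\partial_x\theta=0,\qquad \theta(0,y,x)=g(x),\qquad (y,x)\in\mathbb R\times\mathbb T .
$$
The velocity is a shear with a transverse sweep, a standard type of model in turbulent transport (Majda and Kramer, 1999). After one period, the solution no longer depends on $y$ and equals
$$
G_g(u)(x)=g\big(x-Q(u)\big),\qquad Q(u)=\int_0^{2\pi}u_2(t)\int_0^tu_1(t')\,dt'\,dt. \tag{2.1}
$$
The target is the operator $G_g:\mathcal U\to\mathcal V$.

**Assumption 2.1 (Input Distribution).** Under $\rho_{\mathcal U}$, the functions $u_1,u_2$ are independent copies of $\sum_{l\ge1}\gamma_l(X_l\cos lt+Y_l\sin lt)$. The $X_l,Y_l$ are independent standard Gaussians, and $\gamma_l\asymp l^{-s}$ for some $s>\frac12$.

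This covers periodic Matérn processes with their mean removed, and it is in force throughout. Put $\alpha:=2s+1$. Appendix A.1 shows that
$$
Q=\sum_{j\ge1}q_j\,\xi_j\eta_j,\qquad q_j\asymp j^{-\alpha}, \tag{2.2}
$$
where $\xi_j$ and $\eta_j$ are the standardized Fourier coefficients of $u_1$ and $u_2$, suitably ordered and signed. We write $z_j=(\xi_j,\eta_j)$.

### 2.2 Shallow Kernels, Random Features, and Regularization

**Shallow NOs.** A neuron of Nguyen and Mücke (2026) has the form $\sigma(\langle w,J(u)(x)\rangle)$, with $J(u)(x)=(A(u)(x),u(x),c(x))\in\mathbb R^{\tilde d}$. We take the integral layer $A$ to be linear, as in Fourier and graph neural operators. Some restriction is needed, since otherwise one could choose $A=G_g$. We put no bound on $\tilde d$, so the network may see the whole input.

**Definition 2.2 (Unit).** A *unit* is an element of $L^2$ of the form
$$
(u,x)\mapsto f_x\big(\ell_x(u),\ell'_x(u)\big),
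$$
where each $f_x:\mathbb R^2\to\mathbb R$ is measurable and $\ell_x,\ell'_x$ are continuous linear functionals on $\mathcal U$. We set
$$
E_M(g):=\inf\{\|F-G_g\|:\ F\text{ is a sum of }M\text{ units}\}.
$$

Square-integrable neurons are units, as are the tangent features $\sigma'(\langle w,J\rangle)J^{(i)}$. A shallow NO of width $M$ is a sum of $M$ units, and so is its linearization in the parameters.

**Shallow kernels.** Let $(\Omega,\mu)$ be a probability space and let $p\le\infty$. We call
$$
K(u,\tilde u)=\sum_{i=1}^p\int\varphi_i(u,\omega)\otimes\varphi_i(\tilde u,\omega)\,d\mu(\omega)
$$
*shallow* if the features are jointly measurable, each $\varphi_i(\cdot,\omega)$ is a unit, and the integral operator
$$
\mathcal L=\sum_i\int\varphi_i(\cdot,\omega)\otimes\varphi_i(\cdot,\omega)\,d\mu(\omega)
$$
on $L^2$ has finite trace. This includes every trace-class neural tangent kernel of a shallow NO. The kernel is *bounded* if $\sum_i\|\varphi_i(u,\omega)\|_{\mathcal V}^2\le1$ for every $u$ and almost every $\omega$. Up to scaling, this is the kernel assumption of Nguyen and Mücke (2026).

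**Regularization.** We observe $n$ independent copies of a pair $(u,v)$ with $\mathbb E[v\mid u]=G_g(u)$ and $\mathbb E\|v\|^2<\infty$. For a bounded kernel, replacing $\mu$ by the empirical measure of $M$ independent draws gives a kernel $K_M$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_M$. The estimator is
$$
F^M_\lambda=\phi_\lambda(\widehat\Sigma)\,\frac1n\sum_{j=1}^nK_{M,u^{(j)}}v^{(j)},\qquad \widehat\Sigma=\frac1n\sum_{j=1}^nK_{M,u^{(j)}}K_{M,u^{(j)}}^*, \tag{2.3}
$$
where $K_{M,u}^*$ is evaluation at $u$. For $t\in[0,1]$ and $\lambda\in(0,1]$ we require
$$
(t+\lambda)|\phi_\lambda(t)|\le C,\qquad \sqrt{t+\lambda}\;|1-t\phi_\lambda(t)|\le C\sqrt\lambda . \tag{2.4}
$$
This covers all spectral methods of qualification at least $\frac12$, including ridge regression and gradient descent with $1/\lambda$ steps.

## 3 Main Results

### 3.1 Assumptions and Main Results

For $r>0$ and $b\in[0,1]$, the two hypotheses under study are:

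- **(S$_r$) Source condition:** $\|\mathcal L^{-r}G_g\|<\infty$.
- **(N$_b$) Effective dimension:** $\mathcal N(\lambda):=\operatorname{tr}\mathcal L(\mathcal L+\lambda)^{-1}\le C\lambda^{-b}$ for all $\lambda>0$.

Condition (S$_r$) implies (S$_{r'}$) for $r'<r$. We measure the regularity of the profile by
$$
\tau_g(k_0):=\Big(\sum_{|k|>k_0}|\hat g_k|^2\Big)^{1/2},\qquad \beta(g):=\liminf_{|k|\to\infty}\frac{\log(1/|\hat g_k|)}{|k|^{1/\alpha}}\in[0,\infty].
$$
The inequality $\beta(g)>0$ is the Fourier description of the Gevrey class of order $\alpha$, whose members satisfy $\|g^{(m)}\|_\infty\le C^{m+1}(m!)^\alpha$. Analytic profiles have $\beta(g)=\infty$. From now on, $g$ is non-constant.

**Theorem 3.1 (Attainable exponents).**

1. *If a shallow kernel satisfies (S$_r$) and (N$_b$) with $r<\frac12$, then $r<(\alpha-\frac12)b$ and $\beta(g)\ge2c_1r$. The constant $c_1>0$ depends only on $\rho_{\mathcal U}$.*
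2. *No bounded shallow kernel satisfies (S$_r$) with $r\ge\frac12$.*
3. *Let $b\le1$ and $0<r<\min\{\frac12,(\alpha-\frac12)b\}$. There are a bounded shallow kernel with $p=1$ and a number $\beta_0>0$, both independent of $g$, with the following properties. The kernel satisfies (N$_b$), and it satisfies (S$_{\vartheta r}$) for every $\vartheta\in(0,1]$ with $\beta(g)>\vartheta\beta_0$.*

*In particular, if $\beta(g)=\infty$, some bounded shallow kernel satisfies (S$_r$) and (N$_b$) if and only if*
$$
r<\min\{\tfrac12,(\alpha-\tfrac12)b\}.
$$

The next result makes no reference to a kernel or a training method.

**Theorem 3.2 (Best shallow approximation).** *For every $\varepsilon>0$ there are $c,C>0$ such that, for all $M\ge2$,*
$$
c\Big[\tau_g(C\log^\alpha M)+M^{-(\alpha-\frac12)}\Big]\ \le\ E_M(g)\ \le\ \tau_g(c\log^\alpha M)+CM^{-(\alpha-\frac12)+\varepsilon}.
$$
*The upper bound is attained by shallow NOs with cosine activation and finite feature dimension.*

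**Corollary 3.3.** *The following are equivalent.*

1. *Some shallow kernel satisfies (S$_r$) for some $r>0$.*
2. *$E_M(g)=O(M^{-c})$ for some $c>0$.*
3. *The profile $g$ is Gevrey of order $2s+1$.*

The last theorem describes the estimator (2.3) without assuming any source condition.

**Theorem 3.4 (Learning curves).**

1. *Fix $a>0$ and a bounded shallow kernel. For $n\ge2$, with probability at least $1-1/n$, every estimator (2.3) with $\min\{pM,1/\lambda\}\le n^a$ satisfies*
$$
\|F^M_\lambda-G_g\|\ge\tau_g(C\log^\alpha n)-C/n .
$$
2. *There is a bounded shallow kernel with $p=1$, independent of $g$, with the following property. Let $\delta\in(0,1)$, $\lambda=n^{-1/4}$ and $\min\{M,n\}\ge12\sqrt n/\delta$. Then, with probability at least $1-\delta$,*
$$
\|F^M_\lambda-G_g\|\le C\big[\tau_g(c\log^\alpha n)+n^{-c}\big].
$$

### 3.2 Discussion

**Discussion of Theorem 3.1.** The main theorem of Nguyen and Mücke (2026) assumes a bounded kernel, Bernstein moments of $v$, (S$_r$), (N$_b$), $2r+b>1$ and qualification at least $\max\{r,1\}$. It then gives the error $O(n^{-r/(2r+b)})$ at each fixed confidence level.

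For analytic profiles, the supremum of this exponent over all bounded shallow kernels is therefore exactly
$$
\frac{2\alpha-1}{4\alpha}=\frac{4s+1}{8s+4}.
$$
It is approached with $b=1/(2\alpha-1)$ and $r\uparrow\frac12$. Of the three ranges of $r$ in their theorem, only the misspecified one ever occurs here, even for $g=\cos$.

For the profile $g(x)=\sum_{k\ge1}\exp(-k^{1/(2\alpha)})\cos kx$, the operator $G_g$ is infinitely Fréchet differentiable, yet no shallow kernel satisfies any source condition. By Corollary 3.3, no other hypothesis or training method can give algebraic rates at polynomial width for this profile.

**Rough profiles.** If $\tau_g(k_0)\asymp k_0^{-m}$, Theorems 3.2 and 3.4 give the exact orders $(\log M)^{-m\alpha}$ and $(\log n)^{-m\alpha}$. The square wave $g=\mathbf 1_{[0,\pi]}$ has $m=\frac12$. The slow rate comes from the architecture. Given $Q$, the average of the shifted outputs $v^{(j)}(\cdot+Q(u^{(j)}))$ estimates $g$, and hence $G_g$, with mean squared error at most $\mathbb E\|v\|^2/n$.

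**Comparison with prior work.** It is known that one hidden layer can need exponential width. Eldan and Shamir (2016) proved this for radial functions. Daniely (2017) and Safran et al. (2024) proved it for inner-product functions under exponential bounds on the weights, and Bortolotto et al. (2026) treat radial functions under the Gaussian measure. Yehudai and Shamir (2019) proved exponential lower bounds for random features.

Those results concern selected hard functions in growing dimension. Here the equation and the input law are fixed, every profile is classified, and the lower bounds are matched by a construction.

**Scope.** The number $(2\alpha-1)/(4\alpha)$ limits the exponent $r/(2r+b)$. We do not claim it as a lower bound on the error of every estimator. Part 2 of Theorem 3.1 uses the unboundedness of Gaussian inputs, whereas the necessity of Gevrey regularity for (S$_r$) does not (Appendix A.2). When $0<\beta(g)<\infty$, we determine the supremum of attainable $r$ only up to a constant factor: it has order $\min\{\beta(g),1\}$.

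## 4 Conclusion

For this transport equation, the source condition is necessary as well as sufficient. It holds for some shallow kernel exactly when arbitrary shallow NOs converge at an algebraic rate, and the threshold is Gevrey regularity of order $2s+1$. It remains open whether a similar equivalence holds for general smooth operators on Gaussian spaces.

## A Additional Material

### A.1 The Solution Operator

The characteristics solve $\dot y=u_1$ and $\dot x=u_2y$. Since $u_2$ has mean zero, $x(2\pi)=x(0)+Q(u)$ for every starting point. This gives (2.1).

The series in Assumption 2.1 converge uniformly almost surely. Let $X_l,Y_l$ be the Gaussian coefficients of $u_1$, and let $X'_l,Y'_l$ be those of $u_2$. Termwise integration gives
$$
Q=\sum_{l\ge1}\frac{\pi\gamma_l^2}{l}\,(X_lY'_l-Y_lX'_l).
$$
Thus (2.2) holds with $z_{2l-1}=(X_l,Y_l')$, $z_{2l}=(Y_l,-X_l')$ and $q_{2l-1}=q_{2l}=\pi\gamma_l^2/l$. Uniform convergence also shows that every continuous linear functional of $u$ is a linear form in $(\xi,\eta)$ with square-summable coefficients.

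### A.2 Bounded Inputs

**Proposition A.1.** *Fix $R>0$, and let $\rho'$ be $\rho_{\mathcal U}$ conditioned on $\|u_1\|_\infty,\|u_2\|_\infty\le R$. If a shallow kernel satisfies a source condition for $G_g$ with respect to $\rho'$, then $\beta(g)>0$.*

*Proof.* We use the results of Appendix B. Put $\chi(u)=\prod_{i=1}^2(1-\|u_i\|_\infty/R)_+$. Centered balls have positive Gaussian measure, so $\mathbb E\chi>0$.

The function $\chi$ is a product of a function of $\xi$ and a function of $\eta$, both with values in $[0,1]$. Multiplying $e^{-ikQ}$ by $\chi$ therefore does not increase the operator norm in Proposition B.5. Since $\sum_l\gamma_l^2<\infty$, the function $\chi$ is Lipschitz along $\ell^2$ directions of $\xi$, so the gradient norm increases by at most a constant. Hence the proof of Proposition B.1 also applies to $\chi T_k$.

On the support of $\chi$, the measure $\rho'$ is a constant multiple of $\rho_{\mathcal U}$. The integral operator $\mathcal L'$ for $\rho'$ thus satisfies
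$$
\langle\chi T_k,\mathcal L'\chi T_k\rangle_{\rho'}\le Ce^{-2c_1|k|^{1/\alpha}} .
$$
Moreover, $\langle G_g,\chi T_k\rangle_{\rho'}=\hat g_k\int\chi\,d\rho'$. If $G_g=(\mathcal L')^rH$, where we may take $r\le\frac12$, then (B.1) gives $|\hat g_k|\le Ce^{-2c_1r|k|^{1/\alpha}}$. ∎

## B Proofs

**Notation.** The functions
$$
T_k(u)(x):=e^{ik(x-Q(u))},\qquad k\in\mathbb Z,
$$
are orthonormal in $L^2$, and $G_g=\sum_k\hat g_kT_k$.

For a positive operator $B$, a real number $t$ and $\vartheta\in[0,1]$, Hölder's inequality in the spectral measure gives
$$
\|B^{\vartheta t}f\|\le\|f\|^{1-\vartheta}\|B^tf\|^{\vartheta}. \tag{B.1}
$$
We put $\mathcal D_\lambda(G):=\lambda\langle G,(\mathcal L+\lambda)^{-1}G\rangle$. Its square root is a norm in $G$ and is at most $\|G\|$. For $0<r<\frac12$ and $t\ge0$, the function $(t/\lambda)^{2r}/(1+t/\lambda)$ is at most $1$ and tends to $0$ as $\lambda\to0$. Hence, if $\|\mathcal L^{-r}G\|<\infty$,
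$$
\mathcal D_\lambda(G)\le\lambda^{2r}\|\mathcal L^{-r}G\|^2\quad\text{and}\quad\mathcal D_\lambda(G)=o(\lambda^{2r}). \tag{B.2}
$$

### B.1 Proof Organization

The main point is that representing $T_k$ by shallow features costs $\exp(\Theta(|k|^{1/\alpha}))$. The exponent counts the pairs $z_j$ with $|k|q_j\ge1$.

Section B.2 proves the lower bound on this cost, together with the obstructions that give the two restrictions on $(r,b)$. Section B.3 constructs a feature law that matches them. Section B.4 deduces the theorems. Three auxiliary inequalities are deferred to Section B.5.

### B.2 Lower Bounds

**Proposition B.1.** *There are $c_1,C>0$, depending only on $\rho_{\mathcal U}$, such that every sum $F$ of $M$ units satisfies*
$$
|\langle F,T_k\rangle|\le C\sqrt M\,e^{-c_1|k|^{1/\alpha}}\|F\|\qquad(k\in\mathbb Z).
$$

*Proof.* Put $a_j=kq_j$. At least $c|k|^{1/\alpha}-1$ indices have $|a_j|\ge1$. So, for some $c_1>0$,
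$$
\prod_j(1+4a_j^2)^{-1/8}\le Ce^{-4c_1|k|^{1/\alpha}}.
$$
Also $\|(a_j)\|_{\ell^2}\le C|k|$. For almost every $x$, apply Proposition B.5 to $F(\cdot)(x)$ and $h=e^{-ikQ}$, with $\nu=\lceil e^{3c_1|k|^{1/\alpha}}\rceil$. Both terms in the bracket of (B.8) are at most $C\sqrt Me^{-c_1|k|^{1/\alpha}}$. Integrating over $x$ and using Cauchy–Schwarz proves the claim. ∎

We record two consequences. Applying the case $M=1$ to each feature of a shallow kernel gives
$$
\langle T_k,\mathcal LT_k\rangle=\sum_i\int|\langle\varphi_i(\cdot,\omega),T_k\rangle|^2d\mu\le Ce^{-2c_1|k|^{1/\alpha}}\operatorname{tr}\mathcal L. \tag{B.3}
$$
Next, suppose that $F\in L^2$ satisfies $|\langle F,T_k\rangle|\le We^{-c_1|k|^{1/\alpha}}$ for all $k$. Bessel's inequality over $|k|>k_0$ and the triangle inequality give
$$
\|F-G_g\|\ge\tau_g(k_0)-CWe^{-c_1k_0^{1/\alpha}/2}. \tag{B.4}
$$
For every sum $F$ of $M$ units, (B.4) holds with $W=C\sqrt M\|g\|$. If $\|F\|\le2\|g\|$, this follows from Proposition B.1. Otherwise $\|F-G_g\|\ge\|g\|\ge\tau_g(k_0)$.

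**Proposition B.2.** *For all $M\ge1$, $E_M(g)\ge cM^{-(\alpha-1/2)}$.*

*Proof.* For one Gaussian pair and real $a$, conditioning on $\eta_1$ and then differentiating in $a$ give
$$
\mathbb Ee^{-ia\xi_1\eta_1}=(1+a^2)^{-1/2},\qquad\mathbb E[\xi_1\eta_1e^{-ia\xi_1\eta_1}]=-ia(1+a^2)^{-3/2}.
$$
Consider the matrix with entries $\mathbb E[\xi_l\eta_j\,G_g(u)(x)]$. It is diagonal, because $Q$ is invariant under $z_l\mapsto-z_l$. Its diagonal entries are
$$
d_j(x)=-iq_j\sum_k\frac{k\,\hat g_k\Phi(k)}{1+k^2q_j^2}\,e^{ikx},\qquad\Phi(k):=\prod_l(1+k^2q_l^2)^{-1/2}.
$$
The numbers $\Phi(k)$ are positive and decay faster than any power of $|k|$. Hence $d_j/q_j$ converges uniformly to the continuous function $-i\sum_kk\hat g_k\Phi(k)e^{ikx}$. This function is not identically zero, since $g$ is non-constant. So there are an interval and an index $j_0$ such that $|d_j(x)|\ge cj^{-\alpha}$ on that interval for all $j\ge j_0$.

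Let $F$ be a sum of $M$ units, and fix $x$ in the interval, outside a null set. Restrict $l$ and $j$ to $\{j_0,\dots,j_0+3M-1\}$. Suppose that a vector $w$ supported on this set is orthogonal to the $\xi$-coefficients of the $2M$ linear forms in $F(\cdot)(x)$. Then $\langle w,\xi\rangle$ is centered and independent of the vector formed by $\eta$ and these forms. It follows that the matrix $\mathbb E[\xi_l\eta_jF(u)(x)]$ has rank at most $2M$.

The products $\xi_l\eta_j$ are orthonormal. Bessel's inequality and the Eckart–Young theorem now give
$$
\mathbb E|F(u)(x)-G_g(u)(x)|^2\ge cM(j_0+3M)^{-2\alpha}.
$$
Integration over the interval finishes the proof. ∎

**Proposition B.3.** *No bounded shallow kernel satisfies (S$_{1/2}$).*

*Proof.* We have $\mathcal L=\Psi\Psi^*$, where $\Psi h=\sum_i\int h_i(\omega)\varphi_i(\cdot,\omega)\,d\mu$. Thus $\mathcal L^{1/2}$ and $\Psi$ have the same range. Under (S$_{1/2}$), there is a square-integrable $h$ such that, for almost all $(u,x)$,
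$$
G_g(u)(x)=\sum_i\int h_i(\omega)\,\varphi_i(u,\omega)(x)\,d\mu(\omega).
$$
For $N\in\mathbb N$, let $D_N:\mathcal U\to\mathcal U$ multiply $\xi_1,\dots,\xi_{16}$ by $N$ and fix all other coefficients. The law of $D_Nu$ is equivalent to $\rho_{\mathcal U}$, so the identity still holds with $D_Nu$ in place of $u$. Since the kernel is bounded, the composed features are units for almost every $\omega$, and $\sum_i\int\|\varphi_i(D_N\cdot,\omega)\|^2d\mu\le1$.

Choose $k\ne0$ with $\hat g_k\neq0$. The phase $kQ\circ D_N$ has coefficients $a_j=Nkq_j$ for $j\le16$ and $a_j=kq_j$ otherwise. As $N\to\infty$, the product in (B.9) is $O(N^{-4})$, and $\|(a_j)\|_{\ell^2}=O(N)$. Apply Proposition B.5 with $M=1$ and $\nu=N^3$ to each feature. By Cauchy–Schwarz,
$$
|\hat g_k|=|\langle G_g\circ D_N,\,T_k\circ D_N\rangle|\le\|h\|\cdot O(N^{-1}+N^{-1/2}).
$$
Letting $N\to\infty$ gives a contradiction. ∎

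### B.3 A Matching Feature Law

Fix $(r,b)$ as in part 3 of Theorem 3.1. Choose an integer $d>2/b$ and a number $\varrho$ with
$$
\frac1b<\varrho<\frac{2\alpha-1}{2r}.
$$
Such a $\varrho$ exists precisely because $r<(\alpha-\frac12)b$. Put
$$
m_k=(1+|k|)^{1/\alpha},\qquad P_{k,j}=\tfrac12\min\{1,(m_k/j)^\varrho\}.
$$
Draw $\omega=(k,w,\zeta)$ as follows.

1. Draw $k\in\mathbb Z$ with probability $\mu_k\propto e^{-\Lambda m_k}$. The constant $\Lambda$ is fixed below.
2. Given $k$, include each $j\ge1$ in a set $I$ independently with probability $P_{k,j}$.
3. For $j\in I$, draw $w_j\in\mathbb R^2$ independently with density proportional to $(1+|w|^2)^{-d}$.
4. Draw $\zeta$ uniformly from $\mathbb T$, independently of the rest.

The feature is
$$
\varphi(u,\omega)(x)=\cos\Big(kx+\sum_{j\in I}\langle w_j,z_j\rangle+\zeta\Big).
$$
Since $\varrho>1$, the set $I$ is finite almost surely. Any finite combination of features is therefore a shallow NO in which $A(u)$ lists finitely many Fourier coefficients and $c(x)=(x,1)$. The design draws on the product weights of Sloan and Woźniakowski (1998) and the sparse features of Hashemi et al. (2023). Here the sparsity level is tied to the output frequency $k$.

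**Proposition B.4.** *For a suitable $\Lambda$, this kernel satisfies (N$_b$). Moreover, there are $\beta_0,C>0$ such that, for all $g$ and all $\vartheta\in(0,1]$,*
$$
\|\mathcal L^{-\vartheta r}G_g\|^2\le C\sum_k|\hat g_k|^2e^{2\vartheta\beta_0|k|^{1/\alpha}}. \tag{B.5}
$$

*Proof.* **Step 1: The integral operator.** Let $w$ have the density used in the construction. The kernel $\mathbb Ee^{i\langle w,z-z'\rangle}$ on $\mathbb R^2$ has RKHS $H^d(\mathbb R^2)$, with an equivalent norm. Let $B$ be its integral operator under the standard Gaussian measure.

Let $B^{\otimes I}$ apply $B$ in each variable $z_j$ with $j\in I$ and average over all other variables. Write $P_{k,I}$ for the probability of $I$ given $k$, and put $e_k(x)=e^{ikx}$. Averaging over $\zeta$ and using the symmetry $(k,w)\mapsto(-k,-w)$, we obtain
$$
\mathcal L=\frac12\sum_{k,I}\mu_kP_{k,I}\;(e_k\otimes e_k)\otimes B^{\otimes I}. \tag{B.6}
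$$

**Step 2: The effective dimension.** If $\mathcal L=\sum_lA_l$ with $A_l\succeq0$, then
$$
\mathcal N(\lambda)=\sum_l\operatorname{tr}A_l(\mathcal L+\lambda)^{-1}\le\sum_l\operatorname{tr}A_l(A_l+\lambda)^{-1}\le\lambda^{-b}\sum_l\operatorname{tr}A_l^b .
$$
By Proposition B.6, $\operatorname{tr}B^b<\infty$. Since $\varrho b>1$, we have $\sum_jP_{k,j}\le\sum_jP_{k,j}^b\le Cm_k$. Therefore
$$
\lambda^b\mathcal N(\lambda)\le\sum_k\mu_k^b\prod_j\big(1+P_{k,j}^b\operatorname{tr}B^b\big)\le\sum_k\mu_k^b\,e^{C_2m_k},
$$
where $C_2$ does not depend on $\Lambda$. The choice $\Lambda=(C_2+1)/b$ makes the last sum finite.

**Step 3: A block-diagonal minorant.** Consider the closed subspace of the RKHS in Step 1 whose elements have Gaussian mean zero. Let $B_0$ be its integral operator. Then $0\preceq B_0\preceq B$, and $B_0$ vanishes on constants.

Define $\mathcal L_0$ by (B.6) with $B_0$ in place of $B$, so that $\mathcal L_0\preceq\mathcal L$. Since $2\vartheta r\le1$, the Löwner–Heinz inequality gives $\mathcal L_0^{2\vartheta r}\preceq\mathcal L^{2\vartheta r}$. Douglas' range inclusion lemma then gives $\|\mathcal L^{-\vartheta r}G\|\le\|\mathcal L_0^{-\vartheta r}G\|$ for every $G$.

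The summands of $\mathcal L_0$ act on mutually orthogonal subspaces that span $L^2$. The subspace indexed by $(k,I)$ consists of the products of $e_k$ with functions of $(z_j)_{j\in I}$ that have mean zero in each $z_j$.

**Step 4: The source norm.** Put $a_j=kq_j$, and let $f_a$ be as in Proposition B.6. The component of $T_k$ in the subspace $(k,I)$ is $e_k\prod_{j\in I}f_{a_j}(z_j)$, multiplied by a constant of modulus at most $1$. Since $(1-P_{k,j})^{-1}\le e^{2P_{k,j}}$, summing over $I$ and applying Proposition B.6 gives
$$
\|\mathcal L_0^{-r}T_k\|^2\le(2/\mu_k)^{2r}\,e^{2\sum_jP_{k,j}}\prod_j\Big(1+CP_{k,j}^{-2r}a_j^2(1+|a_j|)^{2d}\Big).
$$
We have $|a_j|\le C(m_k/j)^\alpha$, and we split the product at $m_k$.

- For $j\le m_k$, the factor is at most $C(m_k/j)^C$. These factors contribute at most $e^{Cm_k}$, because $\prod_{j\le m_k}(m_k/j)\le e^{m_k}$.
- For $j>m_k$, the factor is at most $1+C(m_k/j)^{2\alpha-2r\varrho}$. These factors also contribute at most $e^{Cm_k}$, because $2\alpha-2r\varrho>1$.

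The prefactor is at most $e^{Cm_k}$ as well. Hence $\|\mathcal L_0^{-r}T_k\|\le Ce^{\beta_0|k|^{1/\alpha}}$ for some $\beta_0>0$. Now apply (B.1) to each $T_k$ and sum over the orthogonal blocks. This proves (B.5). ∎

Splitting $g$ at frequency $k_0$ and applying (B.2) and (B.5) to the low frequencies gives, for this kernel,
$$
\mathcal D_\lambda(G_{g_0})^{1/2}\le C\|g\|\lambda^re^{\beta_0k_0^{1/\alpha}},\qquad\|G_g-G_{g_0}\|=\tau_g(k_0), \tag{B.7}
$$
where $g_0=\sum_{|k|\le k_0}\hat g_ke_k$.

### B.4 Combining the Bounds

**Proof of Theorem 3.1.** For part 1, let $G_g=\mathcal L^rH$ with $r<\frac12$. By (B.1) and (B.3),
$$
|\hat g_k|=|\langle H,\mathcal L^rT_k\rangle|\le\|H\|\,\langle T_k,\mathcal LT_k\rangle^r\le Ce^{-2c_1r|k|^{1/\alpha}}.
$$
Thus $\beta(g)\ge2c_1r$.

Next put $M=\lceil3\mathcal N(\lambda)\rceil$, which is at most $C\lambda^{-b}$ for $\lambda\le1$. Propositions B.2 and B.7, together with (B.2), give
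$$
c\lambda^{b(\alpha-1/2)}\le E_M(g)\le\sqrt{3\mathcal D_\lambda(G_g)}=o(\lambda^r)\qquad(\lambda\to0).
$$
This forces $r<(\alpha-\frac12)b$. Part 2 follows from Proposition B.3, and part 3 from Proposition B.4. ∎

**Proof of Theorem 3.2.** In (B.4), take $W=C\sqrt M\|g\|$ and $k_0=(2\alpha\log M/c_1)^\alpha$. Together with Proposition B.2, this gives
$$
\tau_g(k_0)\le E_M(g)+CM^{1/2-\alpha}\le CE_M(g).
$$
Adding Proposition B.2 proves the lower bound.

For the upper bound, take $b=1/(2\alpha-1)$ and $r\in(0,\frac12)$ with $r/b\ge\alpha-\frac12-\frac\varepsilon2$. Use the kernel of Section B.3, and choose $\lambda=CM^{-1/b}$ so that $3\mathcal N(\lambda)\le M$. By Proposition B.7 applied to $G_{g_0}$, and by (B.7), some combination of at most $M$ cosine features has error at most
$$
\tau_g(k_0)+CM^{-r/b}e^{\beta_0k_0^{1/\alpha}}.
$$
The choice $k_0=(\varepsilon\log M/(2\beta_0))^\alpha$ finishes the proof. ∎

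**Proof of Corollary 3.3.** Every shallow kernel satisfies (N$_1$), and the exponent in (S$_r$) can be decreased. So statements 1 and 3 are equivalent by Theorem 3.1. Moreover, $\beta(g)>0$ holds if and only if $\tau_g(k_0)\le Ce^{-ck_0^{1/\alpha}}$ for some $c,C>0$. By Theorem 3.2 and the monotonicity of $\tau_g$, this is equivalent to statement 2. ∎

**Proof of Theorem 3.4.** *Part 1.* If $pM\le n^a$, the estimator is a sum of at most $n^a$ units, and (B.4) holds with $W=Cn^{a/2}$.

Suppose instead that $1/\lambda\le n^a$. By Markov's inequality, $\frac1n\sum_j\|v^{(j)}\|^2\le n\,\mathbb E\|v\|^2$ with probability at least $1-1/n$. By (2.4), $t\phi_\lambda(t)^2\le C/\lambda$. On this event we therefore have $\|F_\lambda^M\|_{\mathcal H_M}^2\le Cn^{a+1}$.

The kernel $K_M$ is shallow, and its integral operator $\mathcal L_M$ has trace at most $1$. By (B.3),
$$
|\langle F^M_\lambda,T_k\rangle|\le\|F_\lambda^M\|_{\mathcal H_M}\langle T_k,\mathcal L_MT_k\rangle^{1/2}\le Cn^{(a+1)/2}e^{-c_1|k|^{1/\alpha}}.
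$$
In both cases, (B.4) with $k_0=C\log^\alpha n$ and a large enough $C$ proves the claim.

*Part 2.* Use the kernel of Section B.3 with $r=\frac14$ and $b=1$. Let $S:\mathcal H_M\to L^2$ be the inclusion, and put $\Sigma=S^*S$. Let $F^*$ minimize $\|G_g-SF\|^2+\lambda\|F\|_{\mathcal H_M}^2$. The minimum value is
$$
D:=\lambda\langle G_g,(\mathcal L_M+\lambda)^{-1}G_g\rangle.
$$
Define
$$
\Delta=\frac1n\sum_jK_{M,u^{(j)}}\big(v^{(j)}-F^*(u^{(j)})\big)-S^*(G_g-SF^*).
$$
Given the features, $\Delta$ is a centered average of independent terms. Since $\|G_g-SF^*\|\le\|G_g\|$, we have $\mathbb E\|\Delta\|^2\le\mathbb E\|v\|^2/n$. In the same way,
$$
\mathbb E\|\mathcal L_M-\mathcal L\|_{HS}^2\le1/M,\qquad\mathbb E\|\widehat\Sigma-\Sigma\|_{HS}^2\le1/n.
$$
By Markov's inequality, with probability at least $1-\delta$,
$$
\|\mathcal L_M-\mathcal L\|\le\frac\lambda2,\qquad\|\widehat\Sigma-\Sigma\|\le\frac\lambda2,\qquad\|\Delta\|^2\le\frac{3\,\mathbb E\|v\|^2}{n\delta}\le Cn^{-1/2}.
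$$
The first bound gives $D\le2\mathcal D_\lambda(G_g)$. The second gives $\|S(\widehat\Sigma+\lambda)^{-1/2}\|\le1$.

Now write
$$
F^M_\lambda-F^*=\phi_\lambda(\widehat\Sigma)\big[S^*(G_g-SF^*)+\Delta\big]-\big(1-\widehat\Sigma\phi_\lambda(\widehat\Sigma)\big)F^*.
$$
Applying $S$ and using (2.4), we obtain
$$
\|S(F^M_\lambda-F^*)\|\le C\big(\|G_g-SF^*\|+\lambda^{-1/2}\|\Delta\|+\lambda^{1/2}\|F^*\|_{\mathcal H_M}\big).
$$
The total error is therefore at most $C(\sqrt D+n^{-1/8})$. By (B.7),
$$
\sqrt D\le C\big(\tau_g(k_0)+n^{-1/16}e^{\beta_0k_0^{1/\alpha}}\big).
$$
The choice $k_0=(\log n/(32\beta_0))^\alpha$ finishes the proof. ∎

### B.5 Technical Inequalities

We identify a function $h\in L^2(\xi,\eta)$ with the Hilbert–Schmidt operator $\psi\mapsto\mathbb E_\xi[h\psi]$ from $L^2(\xi)$ to $L^2(\eta)$, and write $\|h\|_{\rm op}$ for its operator norm. The next proof combines the rank argument for sums of powers of linear forms (see Nisan and Wigderson, 1997) with a Gaussian version of Lindsey's discrepancy bound for the inner product.

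**Proposition B.5.** *Let $f$ be a sum of $M$ square-integrable functions, each depending on two linear forms in $(\xi,\eta)$. Let $h\in L^2(\xi,\eta)$ have a square-integrable gradient in $\xi$. Then, for every integer $\nu\ge1$,*
$$
|\langle f,h\rangle|\le\|f\|\Big(\nu\sqrt M\,\|h\|_{\rm op}+\nu^{-1/2}\|\nabla_\xi h\|\Big). \tag{B.8}
$$
*If $h=\exp(-i\sum_ja_j\xi_j\eta_j)$ with a real summable sequence $(a_j)$, then*
$$
\|h\|_{\rm op}\le\prod_j(1+4a_j^2)^{-1/8},\qquad\|\nabla_\xi h\|=\|(a_j)\|_{\ell^2}. \tag{B.9}
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto Hermite degrees less than $\nu$ in $\xi$. For fixed $\eta$, a summand of $f$ is a function of at most two orthonormal linear forms in $\xi$, and these forms do not depend on $\eta$. Its Hermite expansion involves only these forms. Its image under $\Pi$ therefore lies in a fixed space of dimension at most $\nu(\nu+1)/2\le\nu^2$.

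Hence $\Pi f$ has rank at most $M\nu^2$, and its trace norm is at most $\nu\sqrt M\|f\|$. This bounds $|\langle\Pi f,h\rangle|$ by the first term in (B.8).

If $h_l$ is the component of $h$ of Hermite degree $l$ in $\xi$, then
$$
\|\nabla_\xi h\|^2=\sum_ll\|h_l\|^2\ge\nu\|(1-\Pi)h\|^2.
$$
This bounds $|\langle f,(1-\Pi)h\rangle|$ by the second term.

For (B.9), let $\xi'$ be an independent copy of $\xi$. Integrating over $\eta$ and applying Cauchy–Schwarz gives
$$
\mathbb E_\eta\big|\mathbb E_\xi[h\psi]\big|^2
=\mathbb E\Big[\psi(\xi)\overline{\psi(\xi')}\,e^{-\frac12\sum_ja_j^2(\xi_j-\xi_j')^2}\Big]
\le\|\psi\|^2\prod_j(1+4a_j^2)^{-1/4}.
$$
Finally, $|\nabla_\xi h|^2=\sum_ja_j^2\eta_j^2$. ∎

**Proposition B.6.** *Let $r,b,d,B,B_0$ be as in Section B.3. For $z=(\xi,\eta)\in\mathbb R^2$, put $f_a(z)=e^{-ia\xi\eta}-(1+a^2)^{-1/2}$. Then $\operatorname{tr}B^b<\infty$, and*
$$
\|B_0^{-r}f_a\|\le C|a|(1+|a|)^d\qquad\text{for all }a\in\mathbb R.
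$$

*Proof.* Let $h\in H^d(\mathbb R^2)$ have Hermite components $h_l$. Since the Gaussian density is bounded,
$$
\sum_ll(l-1)\cdots(l-d+1)\|h_l\|^2=\mathbb E|\nabla^dh|^2\le C\|h\|_{H^d}^2.
$$
The projection onto degrees less than $\nu$ thus has rank at most $\nu^2$ and squared error at most $C\nu^{-d}\|h\|_{H^d}^2$. It follows that the $j$-th eigenvalue of $B$ is $O(j^{-d/2})$. Since $db>2$, we get $\operatorname{tr}B^b<\infty$.

For the second claim, take a smooth partition of unity $(\psi_l)_{l\ge0}$ on $\mathbb R^2$. Let $\psi_l$ be supported in $\{l-1\le|z|\le l+1\}$, with derivatives up to order $d$ bounded uniformly in $l$. Fix $\psi\in C_c^\infty(\mathbb R^2)$ with $\mathbb E\psi=1$, and put
$$
f_{a,l}=\psi_lf_a-\mathbb E[\psi_lf_a]\,\psi .
$$
Each $f_{a,l}$ has mean zero. Since $\mathbb Ef_a=0$, these functions sum to $f_a$.

We have $|f_a(z)|\le C|a|(1+|z|)^2$. All derivatives of $f_a$ up to order $d$ are bounded by $C|a|(1+|a|)^d(1+|z|)^d$. Using the Gaussian tail for the first estimate, we obtain
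$$
\|f_{a,l}\|\le C|a|e^{-l^2/8},\qquad\|B_0^{-1/2}f_{a,l}\|\le C\|f_{a,l}\|_{H^d}\le C|a|(1+|a|)^d(1+l)^{d+1}.
$$
By (B.1),
$$
\|B_0^{-r}f_{a,l}\|\le C|a|(1+|a|)^d(1+l)^{d+1}e^{-(1-2r)l^2/8}.
$$
This is summable in $l$ because $r<\frac12$, which proves the claim. ∎

The last inequality is a continuous version of a known identity for determinantal sampling (see Dereziński et al., 2020). It has no logarithmic loss, which is what settles the boundary case $r=(\alpha-\frac12)b$.

**Proposition B.7.** *For every shallow kernel, every real $G\in L^2$ and every $\lambda>0$, there are at most $3\mathcal N(\lambda)$ features $\varphi_i(\cdot,\omega)$ whose span has squared distance at most $3\mathcal D_\lambda(G)$ from $G$.*

*Proof.* Absorb the index $i$ into $\omega$, using counting measure, and write $\varphi_\omega$ for a feature. Let $\operatorname{Gr}$ denote the Gram determinant. The Fredholm expansion reads
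$$
\det(1+\mathcal L/\lambda)=\sum_{m\ge0}\frac{\lambda^{-m}}{m!}\int\operatorname{Gr}(\varphi_{\omega_1},\dots,\varphi_{\omega_m})\,d\mu^{\otimes m}.
$$
After normalization, its terms define a probability law on finite tuples $(\omega_1,\dots,\omega_m)$. Logarithmic differentiation in $\lambda$ gives $\mathbb Em=\mathcal N(\lambda)$.

Now apply the same expansion to $\mathcal L/\lambda+G\otimes G$, treating $G$ as an extra atom of mass one. Tuples that contain $G$ twice contribute zero. Adding $G$ once multiplies the Gram determinant by the squared distance from $G$ to the span of the tuple. Therefore
$$
1+\mathbb E\operatorname{dist}^2\big(G,\operatorname{span}\{\varphi_{\omega_1},\dots,\varphi_{\omega_m}\}\big)
=\frac{\det(1+\mathcal L/\lambda+G\otimes G)}{\det(1+\mathcal L/\lambda)}=1+\mathcal D_\lambda(G).
$$
By Markov's inequality, with probability at least $\frac13$ both the length of the tuple and the squared distance are at most three times their means. ∎
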